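# SHARP DIRECTIONAL RISK AT EVERY RESOLUTION IN AGGREGATED HAWKES NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bin counts reveal the direction of Hawkes excitation through lagged covariance and through higher-order dependence. At weak excitation $a$, the optimal testing error was known for many independent copies of one fixed window from a two-node feed-forward model. We determine it uniformly in the bin width, the window length, and the number $N$ of windows, including a single stream. The error is $\Phi(-\sqrt{\mathcal I}/2)$ with explicit information $\mathcal I=N(a^2J+a^4J^{(2)})$, up to $O(a)$ whenever $\mathcal I$ is bounded away from zero. A cubic count statistic attains it. This settles the many-bin transition, which occurs at bin width $\sqrt2\,\mu_h/a$ for a kernel with mean lag $\mu_h$. The optimal constant survives estimation of two unequal rates and of $a$. The risk formula extends to any two weakly excited networks with the same mean rates, with feedback and self-excitation allowed. For edge reversal, the transition width has order $a^{-1}$ when the integrated kernel matrix is nonnormal, and order $a^{-2}$ for directed cycles.

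## 1 INTRODUCTION

Widening the bins of an event stream weakens two kinds of directional evidence at different speeds. Lagged covariance depends on parent–child pairs that straddle a bin boundary, and such pairs become rare. Excess dispersion depends on siblings inside one bin, and these persist. An optimal test has to weigh the two, and a lower bound has to show that the counts contain nothing further.

Anonymous (2026) identified both kinds of evidence in a two-node feed-forward model with equal rates. That paper fixes a window of $m$ bins and lets the number $N$ of independent windows grow. Its Corollary 4 gives optimal risk $\Phi(-\gamma\sqrt J/2)$ at $a=\gamma N^{-1/2}$. Its Theorem 5 gives $\Phi(-\gamma^2\sqrt{J^{(2)}}/2)$ for one bin at $a=\gamma N^{-1/4}$. Both limits are pointwise in the design. The paper leaves open the sharp many-bin transition and the case of unequal unknown rates.

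The transition needs a different argument. It involves of order $a^{-4}$ bins whose width diverges as $a\to0$. In a single stream these bins are dependent, and the likelihood is an integral over hidden event times. Neither hypothesis is close to the law without excitation.

We prove one risk formula for all designs (Theorem 1). It contains both earlier limits, supplies their convergence rates, and locates the transition (Corollary 2). The attaining test can use estimated rates and amplitude (Theorem 3). The underlying result holds for general Hawkes networks, where the information is the squared norm of the difference of factorial cumulants (Theorem 4). Evaluating this norm shows that the transition depends on the network (Theorem 5).

**Relation to existing work.** The closest work is Anonymous (2026), from which we take the model, the lag statistic $D$, and the one-bin form of $D^{(2)}$. Cheysson and Lang (2022) estimate Hawkes parameters from counts, and Koyama (2025) develops the aggregation weights. Achab et al. (2017) recover networks from integrated cumulants, whose tree expansion is due to Jovanović et al. (2015). Linkerhägner et al. (2026) study the order of observation time needed for network recovery. Duval and Hoffmann (2011) follow Fisher information across sampling scales for a compound Poisson process. Our question is the exact error of the best test based on dependent counts.

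Several ingredients of the proof are established. We interpolate by assigning each cluster to one of the two hypotheses at random. Kresin et al. (2026) use such a family to study time reversal of clusters. We differentiate along the path as in Molchanov and Zuyev (2000). Charlier–Parseval bounds are familiar from Poisson approximation (Zacharovas and Hwang, 2010). Expanding in latent independent variables is the method of Sohn and Wein (2025) and Skeja et al. (2026) for low-degree procedures. Differential inequalities with the Gaussian isoperimetric profile appear in Tillich and Zémor (2000). We combine these ideas into a bound that covers all tests and has the exact constant.

## 2 THE DIRECTIONAL EXPERIMENT

Fix $d$ nodes with rates $\nu_i$. Let $q^+$ and $q^-$ be $d\times d$ matrices of nonnegative functions vanishing on $(-\infty,0]$. We assume that, for some $B$,
$$B^{-1}\le\nu_i\le B,\qquad \|q^\pm_{ij}\|_1\le B,\qquad \|q^\pm_{ij}\|_\infty\le B.$$
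Under hypothesis $\pm$, node $i$ has intensity
$$\lambda_i(t)=\nu_i+a\sum_{j}\sqrt{\nu_i/\nu_j}\int_{(-\infty,t)}q^\pm_{ij}(t-s)\,\{dN_j(s)-\nu_j\,ds\}.\tag{1}$$
For small $a$, this defines a stationary Hawkes process with positive baselines and mean rates $\nu_i$. *Edge reversal* is the case $q^-=(q^+)^\top$.

The *feed-forward family* has $d=2$ and $q^+_{21}=q^-_{12}=h$, where $h$ is a bounded probability density. All other entries are zero. When $\nu_1=\nu_2$, this is the model of Anonymous (2026).

A *design* is a triple $(\Delta,m,N)$ with $\Delta>0$ and integers $m,N\ge1$. The data are the counts in $B_j=[j\Delta,(j+1)\Delta)$, $0\le j<m$, from $N$ independent stationary windows of length $T=m\Delta$. A single stream has $N=1$. We write $R^*$ for the smallest equal-prior error of any test, and $R(W)$ for the error of choosing $+$ when $W>0$. Table 1 compares the scope of the results.

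**Table 1:** Settings in which the optimal testing constant is determined.

| | Anonymous (2026) | This paper |
|---|---|---|
| Design | $\Delta,m$ fixed, $N\to\infty$ | $\Delta,m,N$ all variable |
| Network | Feed-forward pair | Any fixed size, with feedback |
| Information | Two separate limits | One formula with an error bound |
| Estimated (feed-forward) | One common rate | Two rates and the amplitude |

## 3 ONE RISK FORMULA FOR EVERY DESIGN

This section treats the feed-forward family. Put $p_j(s)=\int_{B_j}h(t-s)\,dt$ and
$$A_{k-j}=\int_{B_j}p_k\quad(k\ge j),\qquad \beta_{jk}=\int_{\mathbb R}p_jp_k,\qquad \chi_{ijk}=\int_{B_i}p_jp_k .$$
With all bin indices in $\{0,\dots,m-1\}$, define
$$J=\frac2{\Delta^2}\sum_{j<k}A_{k-j}^2,\qquad J^{(2)}=\frac1{\Delta^2}\sum_{j,k}\beta_{jk}^2+\frac{\nu_1^{-1}+\nu_2^{-1}}{2\Delta^3}\sum_{i,j,k}\chi_{ijk}^2,$$
$$\mathcal I=N\,(a^2J+a^4J^{(2)}).\tag{2}$$

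In one window, let $X_j,Y_j$ be the counts and $x_j=X_j-\nu_1\Delta$, $y_j=Y_j-\nu_2\Delta$. Write $[x_jx_k]=x_jx_k-\mathbf 1\{j=k\}X_j$, and likewise for $y$. Set
$$D=\frac1{\sqrt{\nu_1\nu_2}\,\Delta^2}\sum_{j<k}A_{k-j}(x_jy_k-y_jx_k),$$
$$D^{(2)}=\sum_{j,k}\frac{\beta_{jk}}{2\Delta^2}\Big(\frac{[y_jy_k]}{\nu_2}-\frac{[x_jx_k]}{\nu_1}\Big)+\sum_{i,j,k}\frac{\chi_{ijk}}{2\nu_1\nu_2\Delta^3}\big(x_i[y_jy_k]-y_i[x_jx_k]\big).$$
The test statistic is
$$W=\sum_{\text{windows}}\big(aD+a^2D^{(2)}\big)-Na^4\zeta,\qquad \zeta=\frac{\nu_1^{-1}-\nu_2^{-1}}{4\Delta^3}\sum_{i,j,k}\chi_{ijk}^2.\tag{3}$$

**Theorem 1** (Uniform optimal risk)**.** *There are $a_0,C>0$, depending only on $\nu_1,\nu_2,h$, such that for $0<a\le a_0$ and every design,*
$$\Phi\big(-\tfrac12\sqrt{\mathcal I}\big)-Ca\;\le\;R^*\;\le\;R(W)\;\le\;\Phi\big(-\tfrac12\sqrt{\mathcal I}\big)+Ca\,(1+\mathcal I^{-1/2}).\tag{4}$$
*Moreover, $\sup_{\Delta,m,N}|R^*-\Phi(-\sqrt{\mathcal I}/2)|\le C\sqrt a$.*

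No moment or smoothness assumption is placed on $h$. Appendix E proves the theorem.

For a fixed design with $J>0$ and $a=\gamma N^{-1/2}$, (4) recovers the first-order limit of Anonymous (2026) with error $O(N^{-1/2})$. For $m=1$ and $a=\gamma N^{-1/4}$, it recovers the second-order limit with error $O(N^{-1/4})$. The latter rate is consistent with Table 32 of that paper. At $\nu T=0.25$, its likelihood risk exceeds the limit by 6.1 percentage points at $a\approx0.25$ and by 3.3 points at $a\approx0.125$.

**Corollary 2** (The many-bin transition)**.** *Suppose $\mu_h=\int th(t)\,dt<\infty$. As $a\to0$ and $\Delta\to\infty$ at any relative speed, uniformly in $m$ and $N$,*
$$\mathcal I=(1+o(1))\,N\Big\{\frac{2(m-1)a^2\mu_h^2}{\Delta^2}+ma^4\Big\}.\tag{5}$$
*For fixed $\alpha\in(0,1/2)$, the shortest single stream with $R^*\le\alpha$ has length*
$$T_\alpha\sim\frac{4\,\{\Phi^{-1}(\alpha)\}^2}{2a^2\mu_h^2/\Delta^3+a^4/\Delta}.\tag{6}$$

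The two terms in (6) are equal at $\Delta=\sqrt2\,\mu_h/a$. The required length grows like $\Delta^3$ below this width and only like $\Delta$ above it.

Appendix M of Anonymous (2026) compares $D$ with the dispersion of the window totals, and obtains the crossover $\Delta^3\approx2T\mu_h^2/a^2$ for those two statistics. Equation (5) shows that passing to totals loses a factor $m$ of the second-order information. The optimal crossover for long windows does not depend on $T$.

The statistic (3) uses the rates and the amplitude. Let $\hat\nu_i=\max\{1,\text{total count of node }i\}/(NT)$, and let a hat on $D$, $D^{(2)}$, $D^{\mathrm s}$, or $\zeta$ denote substitution of these rates. Here
$$D^{\mathrm s}=\frac{\sum_{j,k}A_{|k-j|}x_jy_k}{\sqrt{\nu_1\nu_2}\,\Delta^2},\qquad J^{\mathrm s}=\frac1{\Delta^2}\sum_{j\le k}A_{k-j}^2.$$
With sums over windows, define
$$\hat a=\frac{\sum\hat D^{\mathrm s}}{NJ^{\mathrm s}},\qquad \hat W(u)=\sum\big(\hat D+u\hat D^{(2)}\big)-Nu^3\hat\zeta .$$

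**Theorem 3** (Adaptation to unequal rates and unknown amplitude)**.** *Fix $\nu_1,\nu_2,h$. Let $a\to0$ along any sequence of designs with $\mathcal I\to\mathcal I_\infty\in(0,\infty)$. Then $R(\hat W(a))\to\Phi(-\sqrt{\mathcal I_\infty}/2)$. If $T$ is always at least twice a median of $h$, then $R(\hat W(\hat a))$ has the same limit.*

The last test requires only the kernel. Appendix G gives the proof.

## 4 NETWORKS WITH FEEDBACK

We return to the general model (1). A *cell* $c$ is a triple (window, node $i$, bin). Its count $Z_c$ has mean $\Lambda(c)=\nu_i\Delta$. We regard $\Lambda$ as a measure on cells. For functions of $n$ cells, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Lambda^n)$.

Let $k_n^\pm$ be the factorial cumulant densities. They are the symmetric coefficients in the formal expansion
$$\mathcal K_\pm(u):=\log\mathbb E_\pm\prod_c(1+u_c)^{Z_c}=\sum_{n\ge1}\frac{\langle k_n^\pm,u^{\otimes n}\rangle}{n!}.$$
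Mean matching gives $k_1^\pm=1$. Put
$$\delta_n=k_n^+-k_n^-,\qquad \mathcal I_r=\sum_{n=2}^r\frac{\|\delta_n\|^2}{n!}.\tag{7}$$

For $\tau\in[-1,1]$, let $\mathcal K_\tau=\frac{1+\tau}2\mathcal K_++\frac{1-\tau}2\mathcal K_-$. Define linear maps $\mathcal A_n^\tau$ from symmetric functions to count polynomials by
$$e^{-\mathcal K_\tau(u)}\prod_c(1+u_c)^{Z_c}=\sum_{n\ge0}\frac{\mathcal A^\tau_n(u^{\otimes n})}{n!}.\tag{8}$$
These are the factorial version of the classical Appell polynomials. Finally, set
$$W_r=\sum_{n=2}^r\frac{\mathcal A_n^0(\delta_n)}{n!},\qquad \theta=\min(1,\Delta^{-1})\min(1,T),\qquad \rho_r=NT(a^2\theta)^r.$$

**Theorem 4** (Cumulant formula for the optimal risk)**.** *Fix $r\ge2$. There are $a_0,C>0$, depending only on $d,B,r$, such that for $0<a\le a_0$ and every design with $\mathcal I_r>0$,*
$$\Phi\big(-\tfrac12\sqrt{\mathcal I_r}\big)-C(a+\sqrt{\rho_r})\;\le\;R^*\;\le\;R(W_r)\;\le\;\Phi\big(-\tfrac12\sqrt{\mathcal I_r}\big)+Ca\,(1+\mathcal I_r^{-1/2}).\tag{9}$$
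*If $\mathcal I_r\ge c_0\rho_{r-1}$ for some $c_0>0$, the term $\sqrt{\rho_r}$ can be deleted, with $C$ also depending on $c_0$.*

The theorem permits arbitrary cancellation between the two networks. If the exposure satisfies $NT\le a^{-p}$, any $r\ge1+p/2$ gives $\sqrt{\rho_r}\le a$. Under the last condition of the theorem, the exposure is unrestricted.

The lower bound uses the fact that all but a fraction $O(a)$ of events are the only observed member of their cluster. These events form hidden independent Poisson counts. The derivative in $\tau$ of any test's acceptance probability is, up to a remainder, its covariance with one polynomial in those counts. That polynomial is nearly Gaussian, which limits how fast the probability can change. Appendices A–D give the details.

For edge reversal, write $q=q^+$, $Q=\int q$, and $M=\int tq(t)\,dt$. Define
$$\Theta_{ijk}=E_{i;jk}+E_{j;ik}+E_{k;ij},\qquad E_{i;jk}=\nu_i^{-1/2}(Q_{ji}Q_{ki}-Q_{ij}Q_{ik}).$$
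Let $|\cdot|_F$ denote the Euclidean norm of an array.

**Theorem 5** (Edge reversal with wide bins)**.** *Fix the rates and $q$, with $M$ finite and $M\ne M^\top$. Suppose that $QQ^\top-Q^\top Q$ and $\Theta$ are not both zero. As $a\to0$ and $\Delta\to\infty$, uniformly in $m$ and $N$,*
$$\mathcal I_3=(1+o(1))\,N\Big\{\frac{(m-1)a^2}{\Delta^2}|M-M^\top|_F^2+\frac{ma^4}2|QQ^\top-Q^\top Q|_F^2+\frac{ma^4}{6\Delta}|\Theta|_F^2\Big\},\tag{10}$$
*and $R^*-\Phi(-\sqrt{\mathcal I_3}/2)\to0$.*

Without self-excitation, $\Theta_{ijj}=\nu_i^{-1/2}(Q_{ji}^2-Q_{ij}^2)$. The last hypothesis then holds whenever $Q\neq Q^\top$.

There are two transitions. If $Q$ is nonnormal, dispersion overtakes lagged covariance at $\Delta\asymp a^{-1}$. If $Q$ is normal, the middle term of (10) vanishes and third cumulants take over at $\Delta\asymp a^{-2}$. For example, consider a directed cycle on $d\ge3$ nodes with common rate $\nu$ and kernel $h$. Its information per unit time in long windows is asymptotic to
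$$d\Big(\frac{2a^2\mu_h^2}{\Delta^3}+\frac{a^4}{\nu\Delta^2}\Big),$$
so its transition is at $\Delta=2\nu\mu_h^2/a^2$.

## 5 BOUNDS AT FINITE STRENGTH

For the feed-forward family, the same information controls the problem when $a$ is not small.

**Proposition 6** (Matching bounds at every amplitude)**.** *Fix $\bar a<\min\{\sqrt{\nu_1/\nu_2},\sqrt{\nu_2/\nu_1}\}$. There is $C=C(\nu_1,\nu_2,h,\bar a)$ such that, for $0<a\le\bar a$ and every design,*
$$\tfrac12-C\sqrt{\mathcal I}\;\le\; R^*\;\le\; R(W)\;\le\; C/\mathcal I .$$

At any fixed error level below $1/2$, the necessary and sufficient number of windows therefore has order $\max\{1,(a^2J+a^4J^{(2)})^{-1}\}$. The constants do not depend on $\Delta$ or $m$.

## 6 DISCUSSION

At weak excitation, the contributions of different cumulants add, and a polynomial in the counts collects them. The two previously known limits are special cases of this sum. With wide bins, the surviving term is determined by whether the integrated kernel matrix commutes with its transpose.

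The exact constants require $a\to0$, a bounded number of nodes, and bounded kernels and rates. We have not evaluated $C$ numerically or proved that the error of order $a$ is optimal. The errors in (4) and (9) are additive, so they do not give large-deviation exponents. Adaptation is proved for the feed-forward family with a known kernel.

## A CLUSTERS AND CUMULANT BOUNDS

Constants never depend on $a$, $\tau$, or the design. Unless stated otherwise, $a$ is sufficiently small. Write $b=\min(1,\Delta^{-1})$ and $w=\min(1,T)$, so that $\theta=bw$. The total mass of $\Lambda$ is $|\Lambda|=NT\sum_i\nu_i$.

In the representation of Hawkes and Oakes (1974), each immigrant and its descendants contribute a vector $\xi$ of cell counts. This includes immigrants before the window. The nonzero vectors, which we call clusters, form a Poisson process with finite intensity $\Pi_\pm$, and $Z$ is their sum. Let $|\xi|$ be the number of points of $\xi$.

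Put $\Pi_\tau=\frac{1+\tau}2\Pi_++\frac{1-\tau}2\Pi_-$. Under $\mathbb P_\tau$, let $\eta$ be a Poisson process with intensity $\Pi_\tau$ and let $Z$ be its sum. The factorial cumulant generating function of $Z$ is then $\mathcal K_\tau$, with coefficients $k_n^\tau$.

For a function $f$ of $n$ cells, let $S_nf(\xi)$ be the sum of $f$ over ordered $n$-tuples of distinct points of $\xi$. Distinct points may share a cell. The Poisson exponential formula gives
$$\int S_nf\,d\Pi_\tau=\langle f,k_n^\tau\rangle.\tag{11}$$

**Lemma 7** (Cumulant bounds)**.** *There is $L=L(d,B)\ge 1$ such that, for all $1\le j\le n$,*
$$\sup_{c_1,\dots,c_j}\int k_n^\tau(c_1,\dots,c_n)\,\Lambda(dc_{j+1})\cdots\Lambda(dc_n)\le n!\,(La)^{n-1}b^{j-1}w^{n-j}.\tag{12}$$

*Proof.* It suffices to take $\tau=\pm1$, $n\ge2$, and cells in one window. Set
$$\phi=\sum_{i,i'}\sqrt{\nu_i/\nu_{i'}}\,(q^+_{ii'}+q^-_{ii'}),\qquad \psi=\sum_{l\ge1}(a\phi)^{*l}.$$
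Then $\|\psi\|_1,\|\psi\|_\infty\le Ca\le1$.

Take $n$ distinct labelled events of one family. They span a genealogical tree rooted at their most recent common ancestor. Offspring are Poisson, so by the multivariate Mecke formula the intensity of a given tree is the stationary rate of its root times the product of its parent–child kernels.

Suppress every unlabelled vertex with exactly one child. Sum over node types and over the lengths of the suppressed paths. A reduced tree then contributes a density at most $B\prod_{\text{edges}}\psi(t_{\text{child}}-t_{\text{parent}})$, with unlabelled times integrated over $\mathbb R$. A reduced tree has at most $2n-1$ vertices. Choosing a plane tree, its labelled subset, and the labels shows that there are at most $4^{2n}2^{2n}n!$ reduced trees.

Up to a factor $C^n$ from the rates, the left side of (12) averages times $1,\dots,j$ over their bins and integrates times $j+1,\dots,n$ over $[0,T]$. Perform these integrations leaf by leaf, moving toward vertex 1. Uniformly in the time of its remaining neighbor, a vertex contributes at most the following factor:

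- $\min(\|\psi\|_\infty,\|\psi\|_1/\Delta)\le Cab$ if it is averaged over a bin;
- $\min(\|\psi\|_1,T\|\psi\|_\infty)\le Caw$ if it is integrated over the window;
- $\|\psi\|_1\le1$ if it is unlabelled.

The final average over vertex 1 contributes one. Multiplying and summing over trees proves (12). □

In particular, $\Pi_\tau$ has moments of all orders. Taking $j=1$ and $j=n$ gives
$$\|k_n^\tau\|_1\le n!\,(Law)^{n-1}|\Lambda|,\qquad \|\delta_n\|^2\le\|\delta_n\|_\infty\|\delta_n\|_1\le2(n!)^2(L^2a^2\theta)^{n-1}|\Lambda|.\tag{13}$$

**Singletons.** Write $\pi_c\Lambda(c)$ for the $\Pi_\tau$-mass of the cluster consisting of one point in cell $c$. We have $\int\xi_c\,d\Pi_\tau=\Lambda(c)$. By (11) and (12), $\int\xi_c(|\xi|-1)\,d\Pi_\tau\le Ca\Lambda(c)$. Therefore
$$\tfrac12\le1-Ca\le\pi_c\le1.\tag{14}$$

**A Schur norm.** For a symmetric function $f$ of $n$ cells, define
$$\|f\|_*=\max_{1\le j\le n}\ \sup_{c_1,\dots,c_j}\int|f|\,\Lambda(dc_{j+1})\cdots\Lambda(dc_n).$$
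Thus $\|\delta_n\|_*\le Ca$ for $2\le n\le r$. Write $f\lrcorner\,g$ for the integral of $f$ against $g$ in as many arguments as $g$ has. We use three facts.

- **(S1)** Fixing at least one argument of $f$ leaves a function of $L^2$ norm at most $\|f\|_*$. This follows from $\|\cdot\|^2\le\|\cdot\|_\infty\|\cdot\|_1$.
- **(S2)** Splitting the arguments into two nonempty groups gives an integral operator of $L^2$ norm at most $\|f\|_*$. This is Schur's test.
- **(S3)** If at least one argument remains, then $\|f\lrcorner\,g\|_*\le\|f\|_*\|g\|_\infty$.

## B NORMAL APPROXIMATION ON THE CLUSTER SPACE

In this appendix, kernel norms and integrals refer to $\Pi_\tau$. Attaching an independent uniform mark to each cluster makes the intensity nonatomic and changes nothing below.

Let $\mathsf I_\ell$ be the multiple compensated Poisson integral. Different orders are orthogonal, and $\mathbb E\,\mathsf I_\ell(G)^2=\ell!\|G\|^2$ for symmetric $G$. Let $\nabla_\xi F=F(\eta+\text{one cluster }\xi)-F(\eta)$, so that $\nabla_\xi\mathsf I_\ell(G)=\ell\,\mathsf I_{\ell-1}(G(\xi,\cdot))$. Write $\mathcal N$ for a standard normal variable, and $d_W,d_K$ for the Wasserstein and Kolmogorov distances.

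Consider
$$F=\sum_{\ell=1}^r\frac{\mathsf I_\ell(G_\ell)}{\ell!},\qquad \tilde F=\sum_{\ell=1}^r\frac{\mathsf I_\ell(G_\ell)}{\ell\cdot\ell!},\qquad \Xi=\int\nabla_\xi F\,\nabla_\xi\tilde F\,\Pi_\tau(d\xi).$$
The kernels are symmetric and polynomially bounded in the cluster sizes. Put $\sigma^2=\operatorname{Var}F=\mathbb E\,\Xi$ and assume $\sigma>0$. Theorem 3.1 of Peccati et al. (2010) gives
$$d_W(F,\sigma\mathcal N)\le\sigma^{-1}\mathbb E|\Xi-\sigma^2|+\sigma^{-2}\,\mathbb E\!\int(\nabla F)^2|\nabla\tilde F|.\tag{15}$$
Theorem 1.12 of Lachièze-Rey et al. (2022) gives
$$d_K(F,\sigma\mathcal N)\le\sigma^{-2}\mathbb E|\Xi-\sigma^2|+2\sigma^{-2}\mathbb E|\mathrm{Sk}(V)|,\qquad V_\xi=\nabla_\xi F\,|\nabla_\xi\tilde F|.\tag{16}$$
Here $\mathrm{Sk}$ is the Kabanov–Skorohod integral. Its isometry (Last, 2016) implies
$$\mathbb E\,\mathrm{Sk}(V)^2\le\mathbb E\!\int V_\xi^2+\mathbb E\!\iint(\nabla_{\xi'}V_\xi)^2.\tag{17}$$
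The domain and integrability conditions of these results hold because $\Pi_\tau$ is finite and has all moments.

For a tuple $y=(\xi_1,\dots,\xi_i)$, put $\omega(y)=\prod_l|\xi_l|^r\ge1$.

**Lemma 8** (Normal approximation)**.** *Suppose that every $G_\ell$ satisfies the following conditions.*

1. *$\|\omega G_\ell\|\le C_0\sigma$.*
2. *$\|G_\ell(y,\cdot)\|\le C_0a\,\omega(y)$ for every tuple $y$ of length $1,\dots,\ell$.*
3. *Every split of its arguments into two nonempty groups gives an operator of norm at most $C_0a$.*

*Then $d_W(F,\sigma\mathcal N)\le Ca$ and $d_K(F,\sigma\mathcal N)\le Ca/\sigma$, with $C=C(C_0,r)$.*

*Proof.* The product formula (Peccati et al., 2010, Proposition 2.5) writes a product of two multiple integrals as a linear combination of multiple integrals. The coefficients depend only on the orders. The kernels are symmetrizations of
$$P(y,u,v)=\int G_\ell(z,y,u)\,G_{\ell'}(z,y,v)\,dz,$$
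where the tuples $z,y,u,v$ may be empty. If $y$ is nonempty, Cauchy–Schwarz in $z$ and conditions 1 and 2 give
$$\|P\|^2\le\int\|G_\ell(y,\cdot)\|^2\|G_{\ell'}(y,\cdot)\|^2\,dy\le Ca^2\sigma^2.\tag{18}$$
If $y$ is empty, $z$ is nonempty, and at least one of $u,v$ is nonempty, conditions 1 and 3 give the same bound.

Expand $\nabla_\xi F\,\nabla_\xi\tilde F$ and integrate over $\xi$. The variable $\xi$ then belongs to $z$, so every nonconstant term falls under one of these two cases. Hence $\operatorname{Var}\Xi\le Ca^2\sigma^2$.

Next consider the four products
$$\nabla_\xi F\,\nabla_\xi\tilde F,\qquad \nabla^2_{\xi\xi'}F\,\nabla_\xi\tilde F,\qquad \nabla_\xi F\,\nabla^2_{\xi\xi'}\tilde F,\qquad \nabla^2_{\xi\xi'}F\,\nabla^2_{\xi\xi'}\tilde F.$$
Expand each, take its second moment, and integrate over its displayed variables. The result is at most a constant times a sum of terms $\|P\|^2$ in which $\xi$ belongs to $y$. By (18), each result is at most $Ca^2\sigma^2$.

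The product rule for differences bounds $|\nabla_{\xi'}V_\xi|$ by the sum of the absolute values of the last three products. Thus (17) is at most $Ca^2\sigma^2$, and (16) gives the Kolmogorov bound. Finally, $\mathbb E\int(\nabla F)^2\le r\sigma^2$. Cauchy–Schwarz therefore gives $\mathbb E\int(\nabla F)^2|\nabla\tilde F|\le Ca\sigma^2$, and (15) gives the Wasserstein bound. □

## C PROOF OF THE LOWER BOUND IN THEOREM 4

Fix a set $A$ of count arrays. Put $F=\mathbf 1_A(Z)$ and $y(\tau)=\mathbb E_\tau F$. Since $R^*=\frac12[1-\sup_A\{y(1)-y(-1)\}]$, we must bound the increase of $y$.

### C.1 Differentiating the acceptance probability

The law of $Z$ is $e^{-|\Pi_\tau|}\sum_n\Pi_\tau^{*n}/n!$. Termwise differentiation in total variation gives
$$y'(\tau)=\frac12\int\mathbb E_\tau\{F(Z+\xi)-F(Z)\}\,(\Pi_+-\Pi_-)(d\xi).$$
Let $\nabla_c$ be the difference operator for one added point in cell $c$. List the points of $\xi$ as $c_1,\dots,c_p$. Then
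$$F(Z+\xi)-F(Z)=\sum_{\emptyset\ne S\subseteq\{1,\dots,p\}}\Big(\prod_{i\in S}\nabla_{c_i}\Big)F(Z).$$

Fix $K>r$. Group the sets with $|S|\ge K$ according to their $K$ largest elements. Each group sums to one $K$-fold difference of $F$, evaluated after adding all points of smaller index. It is therefore at most $2^K$ in absolute value. There are $\binom pK$ groups.

Write $g_n(c_1,\dots,c_n)=\mathbb E_\tau\nabla_{c_1}\cdots\nabla_{c_n}F$. Using (11) and $\delta_1=0$, we obtain
$$y'(\tau)=\frac12\sum_{n=2}^{K-1}\frac{\langle\delta_n,g_n\rangle}{n!}+e_K,\qquad |e_K|\le\frac{2^K}{K!}\max_\pm\|k_K^\pm\|_1.\tag{19}$$

### C.2 Representation by singleton clusters

The chaos expansion of a square-integrable Poisson functional is $F=\sum_n\mathsf I_n(\mathbb E\nabla^nF)/n!$ (Last and Penrose, 2011). Define $G_n=\delta_n/\pi^{\otimes n}$ on $n$-tuples of singleton clusters, and $G_n=0$ elsewhere. Singletons have intensity $\pi\Lambda$, so
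$$\langle\delta_n,g_n\rangle=\mathbb E_\tau[F\,\mathsf I_n(G_n)],\qquad \mathbb E_\tau\mathsf I_n(G_n)^2=n!\int\frac{\delta_n^2}{\pi^{\otimes n}}\,d\Lambda^n.\tag{20}$$

Put $z=a^2\theta$ and $K=\lfloor1/(4L^2z)\rfloor$. For small $a$, $K>r+1$. By (13), (14), and orthogonality,
$$\operatorname{Var}\sum_{r<n<K}\frac{\mathsf I_n(G_n)}{n!}\le4|\Lambda|\sum_{r<n<K}n!\,(2L^2z)^{n-1}\le C\rho_r,$$
because successive terms have ratio at most $1/2$. Also,
$$|e_K|\le2|\Lambda|(2La)^{K-1}\le4|\Lambda|\,2^{-K}\le C\rho_r.$$
The claimed lower bound is trivial if $\rho_r>1$. Otherwise, (19) becomes
$$y'(\tau)\le\tfrac12\mathbb E_\tau[FU]+C\sqrt{\rho_r},\qquad U=\sum_{n=2}^r\frac{\mathsf I_n(G_n)}{n!}.\tag{21}$$

By (14) and (20), the standard deviation $\sigma_\tau$ of $U$ satisfies
$$\sqrt{\mathcal I_r}\le\sigma_\tau\le\sigma:=(1+Ca)\sqrt{\mathcal I_r}.$$
The kernels of $U$ are supported where $\omega=1$. They satisfy Lemma 8 by (14), (S1), and (S2). Hence $d_W(U,\sigma_\tau\mathcal N)\le Ca$.

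### C.3 Integrating the bound

For every real $x$, we have $FU\le xF+(U-x)_+$. Therefore
$$\mathbb E_\tau[FU]\le xy+\mathbb E(\sigma_\tau\mathcal N-x)_++Ca .$$
For $0<y<1$, choose $x=\sigma_\tau\Phi^{-1}(1-y)$. The first two terms then sum to $\sigma_\tau\varphi(\Phi^{-1}(y))$, where $\varphi=\Phi'$. If $y\in\{0,1\}$, then $\mathbb E_\tau[FU]=0$. In all cases,
$$y'\le v(y)+\varepsilon,\qquad v(u)=\tfrac\sigma2\varphi(\Phi^{-1}(u)),\qquad \varepsilon=C(a+\sqrt{\rho_r}).$$

Let $v_*=\frac\sigma2\varphi(\sigma/2)$ and $\Gamma(y)=\int_0^y\min\{1,v_*/v(u)\}\,du$. Since $0\le\Gamma'\le1$ and $\Gamma'v\le v_*$,
$$\Gamma(y(1))-\Gamma(y(-1))\le2v_*+2\varepsilon.$$
The set where $v>v_*$ is the interval $(\Phi(-\sigma/2),\Phi(\sigma/2))$. The integral of $1/v$ over this interval equals $2$. Thus
$$\int_0^1(1-\Gamma')=2\Phi(\sigma/2)-1-2v_*.$$
Adding the last two displays gives $y(1)-y(-1)\le2\Phi(\sigma/2)-1+2\varepsilon$. Consequently $R^*\ge\Phi(-\sigma/2)-\varepsilon$. Because $x\varphi(x)$ is bounded,
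$$\Phi(-x\{1+O(a)\})=\Phi(-x)+O(a)\quad\text{uniformly in }x.\tag{22}$$
This proves the lower bound in (9).

Finally, suppose $\mathcal I_r\ge c_0\rho_{r-1}$. If $\mathcal I_r>a^{-2}$, then $\Phi(-\sqrt{\mathcal I_r}/2)\le Ca$ and there is nothing to prove. Otherwise, (13) gives
$$\mathcal I_{r+1}-\mathcal I_r\le C\rho_r\le Ca^2\mathcal I_r,\qquad \rho_{r+1}\le Ca^4\mathcal I_r\le Ca^2.$$
Apply the lower bound at order $r+1$ and use (22). □

## D PROOF OF THE UPPER BOUND IN THEOREM 4

### D.1 The law of an Appell polynomial

**Lemma 9** (Variance and normality)**.** *For symmetric $f_j$, let $F=\sum_{j=1}^r\mathcal A_j^\tau(f_j)/j!$ and $v=\sum_{j=1}^r\|f_j\|^2/j!$. Then $\mathbb E_\tau F=0$, and $\sigma^2=\operatorname{Var}_\tau F$ satisfies $|\sigma^2-v|\le Cav$. If also $v>0$ and $\|f_j\|_*\le Ca$ for all $j$, then $d_K(F,\sigma\mathcal N)\le C'a/\sqrt v$.*

*Proof.* Put $g(\xi)=\prod_c(1+u_c)^{\xi_c}-1=\sum_{p\ge1}S_p(u^{\otimes p})(\xi)/p!$. The left side of (8) equals
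$$e^{-\int g\,d\Pi_\tau}\prod_{\xi\in\eta}\{1+g(\xi)\}=\sum_{\ell\ge0}\frac{\mathsf I_\ell(g^{\otimes\ell})}{\ell!}.$$
This is an identity of formal series, obtained by expanding the product and the exponential. Comparing degrees in $u$ gives $F=\sum_{\ell=1}^r\mathsf I_\ell(G_\ell)/\ell!$, where
$$G_\ell=\sum_{\substack{p_1,\dots,p_\ell\ge1\\ p_1+\dots+p_\ell\le r}}\frac{(S_{p_1}\otimes\dots\otimes S_{p_\ell})f_{p_1+\dots+p_\ell}}{p_1!\cdots p_\ell!}.\tag{23}$$
In particular, $F$ is centered.

We claim that, for $1\le p\le r$,
$$\int|\xi|^{2r}(S_pf)^2\,d\Pi_\tau\le Ca^{p-1}\|f\|^2,\qquad \int_{|\xi|\ge2}(S_pf)^2\,d\Pi_\tau\le Ca\|f\|^2.\tag{24}$$
Cauchy–Schwarz gives $(S_pf)^2\le|\xi|^pS_p(f^2)$. For $|\xi|\ge p$, the power $|\xi|^{2r+p}$ is at most a constant times the sum of the falling factorials $(|\xi|-p)_i$, $0\le i\le2r+p$. By (11) and (12),
$$\int(|\xi|-p)_i\,S_p(f^2)\,d\Pi_\tau=\langle f^2\otimes1,k^\tau_{p+i}\rangle\le Ca^{p+i-1}\|f\|^2.$$
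This proves the first bound, and also the second when $p\ge2$. For $p=1$, use $|\xi|\le2(|\xi|-1)$ on $\{|\xi|\ge2\}$ and take $i=1$.

The bounds (24) are operator bounds between Hilbert spaces, so they tensorize. On tuples of singletons, $G_\ell=f_\ell$. By (14), these tuples contribute $(1+O(a))\|f_\ell\|^2$ to $\|G_\ell\|^2$. By (24), the tuples containing a larger cluster contribute at most $Cav$. This proves the variance statement.

It remains to check the conditions of Lemma 8. Condition 1 is the tensorized first bound in (24). For condition 2, fix a nonempty tuple $y$. Each term of (23) becomes a sum of at most $\omega(y)$ functions. Each of these is obtained by fixing some arguments of an $f_j$ and applying bounded operators $S_p$ to the rest. By (S1), each has norm at most $Ca$. For condition 3, each term of (23) is the operator defined by an $f_j$, composed with a tensor product of the $S_p$ on one side and the adjoint of such a product on the other. Apply (S2). □

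### D.2 The test statistic

Take $\tau=\pm1$. We have
$$e^{-\mathcal K_0(u)}=e^{-\mathcal K_\tau(u)}\exp\Big\{\frac\tau2\sum_{n\ge2}\frac{\langle\delta_n,u^{\otimes n}\rangle}{n!}\Big\}.$$
Comparing degrees in (8) gives
$$\frac{\mathcal A_n^0(\delta_n)}{n!}=\sum_{l\ge0}\ \sum_{\substack{j\ge0,\ n_i\ge2\\ j+n_1+\dots+n_l=n}}\frac{(\tau/2)^l}{l!\,j!\,n_1!\cdots n_l!}\,\mathcal A_j^\tau\big(\delta_n\lrcorner\,(\delta_{n_1}\otimes\dots\otimes\delta_{n_l})\big).$$
There are four kinds of terms.

- If $l=0$, the term is $\mathcal A_n^\tau(\delta_n)/n!$.
- If $l=1$ and $j=0$, it is the constant $\tau\|\delta_n\|^2/(2\,n!)$.
- If $l\ge2$ and $j=0$, contract $\delta_{n_3},\dots,\delta_{n_l}$ using (S3). Then (S2) bounds the constant by $Ca\|\delta_{n_1}\|\|\delta_{n_2}\|\le Ca\mathcal I_r$.
- If $l\ge1$ and $j\ge1$, contract $\delta_{n_2},\dots,\delta_{n_l}$ using (S3). By (S2), the kernel has $L^2$ norm at most $Ca\sqrt{\mathcal I_r}$. By (S3), its Schur norm is at most $Ca$.

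Thus $W_r=\mathbb E_\tau W_r+\sum_{j=1}^r\mathcal A_j^\tau(f_j)/j!$, with
$$\mathbb E_\tau W_r=\tfrac\tau2\mathcal I_r\{1+O(a)\},\qquad \|f_j-\delta_j\|\le Ca\sqrt{\mathcal I_r},\qquad \|f_j\|_*\le Ca.$$
By Lemma 9, $W_r$ has variance $\mathcal I_r\{1+O(a)\}$. Its law is within $Ca/\sqrt{\mathcal I_r}$ of the corresponding normal law in Kolmogorov distance. Evaluating at zero and using (22) proves the upper bound in (9). □

## E PROOFS FOR THE FEED-FORWARD FAMILY

### E.1 Cumulants and information

In the forward model, a source event at $s$ has independent Poisson numbers of children in the bins. Their means are $a_+p_j(s)$, where $a_+=a\sqrt{\nu_2/\nu_1}$. The nonzero factorial cumulants of order at least two are therefore
$$\kappa(Y_{j_1},\dots,Y_{j_n})=\nu_1a_+^n\int_{\mathbb R}\prod_lp_{j_l},\qquad \kappa(X_i,Y_{j_1},\dots,Y_{j_n})=\nu_1a_+^n\int_{B_i}\prod_lp_{j_l}.\tag{25}$$
The reverse model exchanges the nodes and their rates. Dividing by the cell means gives
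$$\delta_2(X_j,Y_k)=\frac{a\operatorname{sgn}(k-j)A_{|k-j|}}{\sqrt{\nu_1\nu_2}\,\Delta^2},\qquad \delta_2(Y_j,Y_k)=\frac{a^2\beta_{jk}}{\nu_2\Delta^2},\qquad \delta_3(X_i,Y_j,Y_k)=\frac{a^2\chi_{ijk}}{\nu_1\nu_2\Delta^3}.$$
The entries of types $XX$ and $YXX$ follow by exchanging the rates and changing the sign.

Let $\delta_3'$ be $\delta_3$ with its $XXX$ and $YYY$ entries removed. Summing squares gives
$$\mathcal I=\|\delta_2\|^2/2+\|\delta_3'\|^2/6.$$
We have $p_j\le Cb\Delta$, $\sum_jp_j\le Cw$, and $\int p_j=\Delta$. The removed entries consequently have supremum at most $Ca^3b^2$ and $L^1$ norm at most $Ca^3w^2NT$. Hence
$$0\le\mathcal I_3-\mathcal I\le Ca^6\theta^2NT.\tag{26}$$

We next show that
$$c\,\theta T\le J^{(2)}\le CbT.\tag{27}$$
The upper bound follows from the same three estimates on $p_j$. For the lower bound, write
$$\beta_{jk}=\int_{B_j}\int_{B_k}\gamma(t-t')\,dt\,dt',\qquad \gamma(u)=\int h(s)h(s+u)\,ds.$$
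Since $h\in L^2$, the function $\gamma$ is continuous and $\gamma(0)>0$. Choose $\epsilon\in(0,1]$ with $\gamma\ge c$ on $[-\epsilon,\epsilon]$.

If $\Delta>\epsilon$, then $\beta_{jj}\ge c\epsilon\Delta$. This gives $J^{(2)}\ge c'm\ge c'\theta T$. If $\Delta\le\epsilon$, put $p=\lfloor\epsilon/\Delta\rfloor$. For each $j$, at least $\min(m,p)$ indices $k$ satisfy $|j-k|<p$, and these have $\beta_{jk}\ge c\Delta^2$. This gives $J^{(2)}\ge c^2T\min(T,\epsilon/2)\ge c'\theta T$.

### E.2 Proof of Theorem 1

Equations (26) and (27) imply $\mathcal I_3=\mathcal I\{1+O(a^2)\}$ and $\mathcal I_3\ge c\rho_2$. The last assertion of Theorem 4, with (22), gives the lower bound in (4).

Let $H_n$ be the Charlier polynomials, defined by (8) with $\langle1,u\rangle$ in place of $\mathcal K_\tau(u)$. Then
$$W=H_2(\delta_2)/2+H_3(\delta_3')/6-Na^4\zeta.$$
Comparing generating functions gives $H_1=\mathcal A_1^\tau$ and
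$$H_2(f)=\mathcal A_2^\tau(f)+\langle f,k_2^\tau\rangle,\qquad H_3(f)=\mathcal A_3^\tau(f)+3\mathcal A_1^\tau(f\lrcorner\,k_2^\tau)+\langle f,k_3^\tau\rangle.\tag{28}$$

By (25), the quadratic part of $W$ has mean $\pm\|\delta_2\|^2/4$. The cubic part has mean $Na^4\sum\chi_{ijk}^2/(2\nu_1\Delta^3)$ under $+$ and $-Na^4\sum\chi_{ijk}^2/(2\nu_2\Delta^3)$ under $-$. The midpoint of these two values is $Na^4\zeta$. Thus, for $\tau=\pm1$,
$$W=\tfrac\tau2\mathcal I+\mathcal A_1^\tau(f_1)+\tfrac12\mathcal A_2^\tau(\delta_2)+\tfrac16\mathcal A_3^\tau(\delta_3'),\qquad f_1=\tfrac12\delta_3'\lrcorner\,k_2^\tau.\tag{29}$$
By (12), $\|f_1\|_\infty\le Ca^3bw^2$. Hence $\|f_1\|^2\le Ca^6\theta^2NT\le Ca^2\mathcal I$. Lemma 9 applies with $v=\mathcal I\{1+O(a^2)\}$, and (22) gives the upper bound in (4).

For the uniform statement, use (4) when $\mathcal I\ge a$. When $\mathcal I<a$, use its lower bound together with $R^*\le\frac12\le\Phi(-\sqrt{\mathcal I}/2)+\sqrt a$. □

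### E.3 Proof of Proposition 6

In the feed-forward family, the only trees in Lemma 7 are at most $n+1$ stars, and one may take $\psi=a\phi$. Thus (12) holds for all $a\le\bar a$ without the factor $n!$. Childless source events and baseline target events are singletons, so $\pi_c\ge c_1>0$.

The remainder in (19) now tends to zero as $K\to\infty$. By (20), (26), and (27),
$$y'(\tau)^2\le\sum_{n\ge2}\frac{\|\delta_n\|^2}{c_1^n\,n!}\le C\mathcal I_3+CNT(a^2\theta)^3\le C\mathcal I.$$
Integration over $\tau$ gives the lower bound.

The operators $S_1,S_2,S_3$ remain bounded by the proof of (24). Equations (23) and (29) then give $\mathbb E_\pm W=\pm\mathcal I/2$ and $\operatorname{Var}_\pm W\le C\mathcal I$. Chebyshev's inequality gives the upper bound. □

## F PROOF OF THE WIDE-BIN FORMULAS

### F.1 Second cumulants

Let $\Psi=\sum_{l\ge1}(aq)^{*l}$ and $\bar\Psi=\int\Psi=\sum_{l\ge1}(aQ)^l$. Of two events in one family, either one descends from the other or they have a distinct most recent common ancestor. After division by $\sqrt{\nu_i\nu_j}$, the second factorial cumulant density at lag $t$ is therefore the $(i,j)$ entry of
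$$\Psi(t)+\Psi(-t)^\top+\int\Psi(t+u)\Psi(u)^\top du .$$
Edge reversal replaces $\Psi$ by $\Psi^\top$. The difference between the hypotheses is $P_1+P_2$, where
$$P_1(t)=(\Psi-\Psi^\top)(t)-(\Psi-\Psi^\top)(-t),\qquad P_2(t)=\int\{\Psi(t+u)\Psi(u)^\top-\Psi(t+u)^\top\Psi(u)\}\,du.$$
The function $P_1$ is odd. Since $M$ is finite, $\int|t|\,|P_2(t)|_F\,dt\le Ca^2$. Binning gives
$$\|\delta_2\|^2=N\sum_{|l|<m}(m-|l|)\,|\Sigma_l|_F^2,\qquad \Sigma_l=\int(1-|t/\Delta-l|)_+(P_1+P_2)(t)\,dt,$$
with $\Sigma_{-l}=\Sigma_l^\top$.

At lag zero the odd part cancels, so
$$\Sigma_0=\bar\Psi\bar\Psi^\top-\bar\Psi^\top\bar\Psi+O(a^2/\Delta).$$
This equals $a^2\{QQ^\top-Q^\top Q+o(1)\}$. If $Q$ is normal, then $\bar\Psi$ is normal and $\Sigma_0=O(a^2/\Delta)$.

On $t>0$, the function $P_1+P_2$ equals $a(q-q^\top)$ plus a remainder with first absolute moment $O(a^2)$. The weight $\Delta(1-|t/\Delta-1|)_+$ is at most $t$ and converges to $t$. The corresponding weights for $l\ge2$ sum to at most $t\mathbf 1\{t>\Delta\}$. Dominated convergence gives
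$$\Sigma_1=\frac a\Delta\{M-M^\top+o(1)\},\qquad \sum_{l\ge2}|\Sigma_l|_F=o(a/\Delta).$$
The nonzero lags thus contribute $N(m-1)a^2\Delta^{-2}\{|M-M^\top|_F^2+o(1)\}$ to $\|\delta_2\|^2/2$.

### F.2 Third cumulants

Genealogical trees on three labelled events with at least three parent–child edges have total intensity $O(a^3)$ per unit time. A tree with two edges has a central event of type $i$ and two others of types $j,k$. It is either a fork from $i$ or one of two chains through $i$. Under $+$, their total intensity is
$$a^2\sqrt{\nu_j\nu_k}\,(Q_{ji}Q_{ki}+Q_{ij}Q_{ki}+Q_{ik}Q_{ji}).$$
Transposing $Q$ exchanges the two chain terms. Subtract the reversed expression, sum over the central event, and divide by $\sqrt{\nu_i\nu_j\nu_k}$. The result is $a^2\Theta_{ijk}$.

Write the cumulant difference for bins $(l,l+l_1,l+l_2)$, divided by $\sqrt{\nu_i\nu_j\nu_k}$, as $a^2\Delta\,\Theta^{l_1,l_2}_{ijk}$. A tree with fixed lags and a uniformly placed first event lies in one bin with probability tending to one. Dominated convergence therefore gives
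$$\Theta^{0,0}\to\Theta,\qquad \sum_{(l_1,l_2)\ne(0,0)}|\Theta^{l_1,l_2}|_F\to0.$$
Consequently, uniformly in $m$,
$$\|\delta_3\|^2=Nma^4\Delta^{-1}\{|\Theta|_F^2+o(1)\}.$$

### F.3 Proofs of Theorem 5 and Corollary 2

If $Q$ is nonnormal, the errors from $\Sigma_0$ and $\delta_3$ are $o(Nma^4)$. If $Q$ is normal, they are $o(Nma^4/\Delta)$ and $\Theta\ne0$. In both cases (10) follows. Also, $\mathcal I_3\ge cNma^4/\Delta=c\rho_2$ for small $a$ and large $\Delta$. Theorem 4 and the last paragraph of Appendix E.2 give $|R^*-\Phi(-\sqrt{\mathcal I_3}/2)|\le C\sqrt a$.

In the feed-forward family, $|M-M^\top|_F^2=2\mu_h^2$ and $|QQ^\top-Q^\top Q|_F^2=2$. The last term of (10) is negligible and $\mathcal I\sim\mathcal I_3$, which proves (5).

For $N=1$, Theorem 1 shows that reaching error $\alpha$ requires $\mathcal I\ge4\{\Phi^{-1}(\alpha)\}^2-o(1)$. Any fixed larger value eventually suffices. By (5), the required $m$ diverges. Solving for $T=m\Delta$ gives (6). □

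## G ESTIMATING THE RATES AND THE AMPLITUDE

We prove Theorem 3 under either hypothesis. By (29) and Lemma 9, $W$ converges in law to a normal variable with mean $\pm\mathcal I_\infty/2$ and variance $\mathcal I_\infty$. It suffices to show that $a\hat W(a)$ and $a\hat W(\hat a)$ differ from $W$ by $o_P(1)$.

Put $V^2=NJ^{(2)}$. Then $a^2V=O(1)$, and (27) gives $\theta\sqrt{NT}\le CV$. By (13), $\mathcal I\le Ca^2NT$, so $(NT)^{-1/2}=O(a)$. Total counts have variance $O(NT)$ by (12). Hence
$$e_i:=\hat\nu_i/\nu_i-1=O_P((NT)^{-1/2}).$$

### G.1 Rates

Consider $\sum D$, $\sum D^{\mathrm s}$, and the four parts of $\sum D^{(2)}$ of types $YY$, $XX$, $XYY$, and $YXX$. Each is a smooth function of the rates times some $H_n(f)$, with $n\in\{2,3\}$. The kernel $f$ involves neither $a$ nor the rates, and $\|f\|_*\le C$. By (25), (28), and Lemma 9, $\sum D=O_P(1/a)$. Each part of $\sum D^{(2)}$ has standard deviation $O(V)$ and mean $O(a^2V^2)=O(V)$.

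Regard $e$ as a function on cells. Centering at the estimated rates multiplies the Charlier generating function by $\exp(-\langle e,u\rangle)$. It therefore changes $H_n(f)$ by
$$\sum_{j=1}^n(-1)^j\binom nj H_{n-j}(f\lrcorner\,e^{\otimes j}).$$
The function $f\lrcorner\,e^{\otimes j}$ is a combination of at most $2^j$ deterministic kernels $g$, with coefficients $O_P((NT)^{-j/2})$.

If $j=n$, then $g$ is a constant of size $O(NT)$. If $j<n$, then $\|g\|\le C\sqrt{NT}$, and $H_{n-j}(g)$ has standard deviation $O(\sqrt{NT})$. Its mean vanishes unless $n=3$ and $j=1$. In that case the mean is at most $\|g\|_1\|k_2^\pm\|_\infty\le Ca\theta NT$ in absolute value.

Recentering thus changes a quadratic sum by $O_P(1)$ and a cubic sum by $O_P(1+aV)$. The rate-dependent coefficients change by factors $1+O_P((NT)^{-1/2})$. Altogether,
$$\sum(\hat D-D)=O_P(1),\qquad \sum(\hat D^{(2)}-D^{(2)})=O_P(1+aV),\qquad N(\hat\zeta-\zeta)=O_P(aV^2).$$
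Since $a^2V=O(1)$, these bounds give $a\hat W(a)-W=O_P(a)$.

### G.2 Amplitude

Let $t_h$ be a median of $h$, and suppose $T\ge2t_h$. The integral of $h(t-s)$ over pairs in $[0,T]^2$ with $0<t-s\le t_h$ is at least $T/4$. These pairs lie in at most $m(t_h/\Delta+2)$ pairs of bins. Cauchy–Schwarz gives
$$J^{\mathrm s}\ge\frac{T}{16(t_h+2\Delta)}\ge cbT.$$

Put $V_{\mathrm s}^2=NJ^{\mathrm s}\le CNT$. By (27), $V\le CV_{\mathrm s}$. Since $J\le2J^{\mathrm s}$, we have $\mathcal I\le Ca^2V_{\mathrm s}^2$, so $1/V_{\mathrm s}=O(a)$.

By (25) and Lemma 9, $\sum D^{\mathrm s}$ has mean $aV_{\mathrm s}^2$ under both hypotheses and standard deviation $O(V_{\mathrm s})$. By Appendix G.1, estimating the rates changes it by
$$O_P\big(1+(NT)^{-1/2}(aV_{\mathrm s}^2+V_{\mathrm s})\big)=O_P(V_{\mathrm s}).$$
Thus $\hat a-a=O_P(1/V_{\mathrm s})$, and in particular $\hat a=O_P(a)$. Finally, $\sum\hat D^{(2)}=O_P(1+V)$ and $N\hat\zeta=O_P(V^2)$. Therefore
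$$a\{\hat W(\hat a)-\hat W(a)\}=O_P\Big(\frac{a(1+V)}{V_{\mathrm s}}+\frac{a^3V^2}{V_{\mathrm s}}\Big)=O_P(a).\qquad\square$$
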